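\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\Tm}{T_{\min}}
\DeclareMathOperator{\ecc}{ecc}

\begin{document}
\title{The Price of Finding the Execution Order\\ for Greedy Algorithms on Unknown Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the sequential greedy algorithm, each agent decides once, after hearing all earlier decisions. Konda, Grimsman and Marden asked whether agents who know only their neighbors can find the ordering that finishes fastest. On undirected networks, their depth-first algorithm takes up to twice the time $\Tm$ of the best ordering. We determine how far this factor can be lowered when the agents have arbitrary distinct names, start simultaneously, and work in synchronous steps with unrestricted messages and computation. If the number of agents is uncertain by just one, no deterministic protocol guarantees less than $2\Tm-1$, which is exactly the guarantee of depth-first search. If the number is known, a deterministic protocol finishes by time $\frac32\Tm+\frac32$ on every connected undirected network, and the factor $\frac32$ is optimal even with zero-error randomization. On strongly connected directed networks the optimal factor is $2$, even with a known number of agents and zero-error randomization.
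\end{abstract}

\section{Introduction}

A team of agents that places sensors, plans paths or divides tasks must choose a joint action with a high value. A standard method is the greedy algorithm, in which the agents take turns and each responds optimally to the choices already made. For monotone submodular objectives, every ordering yields at least half of the optimum \cite{fnw}.

When decisions are relayed over a network, the ordering determines the running time. Konda, Grimsman and Marden \cite{kgm} showed that on an undirected network of $n\ge3$ agents the best ordering takes at most $2n-4$ steps, while the worst can take $\lfloor n^2/2\rfloor-1$. They also asked whether the agents can find the fastest ordering themselves, and gave a depth-first search that starts at a designated seed and terminates in $2n-2$ steps.

The bounds $2n-2$ and $2n-4$ are close, but both are maxima over all networks. On a given network, the time $\Tm$ of the best ordering may be only $n-1$. Moreover, depth-first search uses one link at a time, while the other links could be spreading information about the network. This leaves two questions:
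\begin{enumerate}
\item How close to $\Tm$ can the agents come on every network, counting the time spent finding the ordering?
\item What must they know beforehand to do so?
\end{enumerate}

We answer both for deterministic synchronous protocols, with arbitrary names, a simultaneous start, and no limit on messages or computation. On undirected networks the best factor is $3/2$ if $n$ is known. It is $2$ if $n$ is only known to be one of two consecutive integers, and then the guarantee of \cite{kgm} cannot be improved by a single step. On directed networks the best factor is $2$ even if $n$ is known. The lower bounds for known $n$ also hold for zero-error randomized protocols. Most of the work lies in attaining $3/2$ on all undirected networks, because the first agent may have to decide while half of the network is hidden from it.

Apart from \cite{kgm}, the closest work concerns online exploration, where a single searcher learns a graph only by walking through it. Miyazaki, Morimoto and Okabe \cite{mmo} showed that the factor $2$ of depth-first search is optimal for deterministic closed tours of unweighted undirected graphs. The factor is linear in $n$ on directed graphs \cite{fw}, and a constant factor for weighted undirected graphs was obtained recently \cite{bcz}. Lower bounds for one searcher do not apply here, since all agents gather information in parallel, as in Linial's model \cite{linial}. Our lower bounds use two classical devices from distributed computing: chains of indistinguishable executions \cite{fl}, and the pasting together of distant parts of a network, as in leader election \cite{kutten}.

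Section \ref{sec:model} gives the model and Section \ref{sec:main} the bounds. Section \ref{sec:sub} extends the undirected lower bounds to deterministic greedy schedules that need only guarantee more than $1/3$ of the optimum. Section \ref{sec:conc} concludes.

\section{Model}\label{sec:model}

The $n\ge2$ agents are the vertices of a connected graph $G=(V,E)$, undirected unless stated otherwise. Their names are arbitrary distinct positive integers. We write $d(u,v)$ for distance and $\ecc_G(v)=\max_x d(x,v)$. The length of a walk is its number of steps, and a walk is \emph{spanning} if it visits every vertex. As in \cite{kgm}, a message crosses one link per step and computation takes no time. The best ordering therefore takes time
\[
\Tm(G)=\min_{(v_1,\dots,v_n)}\ \sum_{i=1}^{n-1}d(v_i,v_{i+1})\ \ge\ n-1,
\]
which is the length of a shortest spanning walk.

At time $0$ each agent knows its own name and those of its neighbors. In a \emph{seeded} graph, one agent also knows that it is the seed. From time $0$ on, every agent may send arbitrary messages to all its neighbors. Everything that $v$ can know at time $t$ is then contained in its \emph{view}. This consists of $v$, $t$, and the initial knowledge of every $x$ with $d(x,v)\le t$.

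A deterministic \emph{protocol} specifies the views at which an agent decides. Each agent $v$ decides once, at the first such time $\tau(v)$. The protocol is \emph{valid} on $G$ if all agents decide and, for all $u,v$,
\begin{equation}\label{eq:valid}
\tau(u)\le\tau(v)\ \Longrightarrow\ \tau(v)-\tau(u)\ge d(u,v).
\end{equation}
In words, each decision reaches all later agents in time, so the agents execute the greedy algorithm for some ordering. The \emph{completion time} is $C(G)=\max_v\tau(v)$.

Prior knowledge is described by the class of graphs on which the protocol must be valid. For example, if $n$ is known, it need only be valid on graphs with $n$ agents. A \emph{randomized} protocol is a probability distribution over valid deterministic protocols. Thus shared coins are allowed, but errors are not.

\section{Main Results on Completion Time}\label{sec:main}

\subsection{Motivating Example}

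Take a line with $n=2k+1$ agents, so that $\Tm=2k$. If the seed is next to one end and the search leaves toward the other, the last decision is made at time $4k-1$. Waiting until an end has seen the whole line and then sweeping across takes time $4k$.

Agents who know $n$ can do better. At time $k$, each end sees the middle agent and the names of its two neighbors. The end on the side of the smaller name starts, and the sweep finishes at time $3k$.

This rule needs the exact value of $n$, since otherwise the two ends may disagree about which agent is the middle. It also assumes that the unseen half is a line. In a general network, the agent that is about to start may be a poor choice, and a better one may already have started.

\subsection{Characterizations of the Completion Time}

The need for the exact value of $n$ cannot be removed. The search of \cite{kgm} ends with a return to the seed, so its last decision is made by time $2n-3\le2\Tm-1$. Our first theorem matches this bound.

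\begin{thm}\label{thm:unknown}
Let $N\ge3$. Every deterministic protocol that is valid on all seeded lines with $n\in\{N,N+1\}$ agents satisfies
\[
C(G)\ \ge\ 2n-3\ =\ 2\,\Tm(G)-1
\]
on at least one such line $G$.
\end{thm}

The assumption that the network is a line can be removed, at a cost of only $3/2$ steps.

\begin{thm}\label{thm:known}
(a) For every $n$ there is a deterministic protocol, using no seed, that is valid on all connected undirected graphs $G$ with $n$ agents and satisfies
\[
C(G)\ \le\ \tfrac32\,\Tm(G)+\tfrac32 .
\]
(b) Let $n\ge3$ be odd and $\varepsilon>0$. Every randomized protocol that is valid on all seeded lines with $n$ agents satisfies $\mathbb E\,C(G)\ge\frac32\Tm(G)-\varepsilon$ on at least one such line.
\end{thm}

Theorems \ref{thm:unknown} and \ref{thm:known}(b) are proved in the Appendix. We now construct the protocol for Theorem \ref{thm:known}(a).

\subsection{Distributed Orderings with the Optimal Factor}

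The first ingredient replaces the middle of the line. It selects a majority $X$ of the agents, who can verify early that they have been selected.

\begin{lem}\label{lem:split}
There is a rule that assigns to each connected graph $G$ with $n$ agents a partition $V=X\cup Y$ and a vertex $c\in X$ such that:
\begin{enumerate}
\item[(a)] $G[X]$ is connected, $|Y|<n/2$, and every edge between $X$ and $Y$ is incident to $c$;
\item[(b)] any two agents of $X$ are within distance $(\Tm(G)+3)/2$;
\item[(c)] every connected graph with $n$ agents that contains the agents of $X$, with the same neighborhoods, is assigned the same $X$ and $c$.
\end{enumerate}
\end{lem}

The agents in $X$ may not know whether the best walk ends in $Y$ or returns from it. The second ingredient is a route that postpones this choice. For a connected graph $H$, let $L_H(x,z)$ be the length of a shortest spanning walk from $x$ to $z$.

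\begin{lem}\label{lem:hedge}
Let $H$ be connected, let $c$ be a vertex of $H$, and put
\[
\ell=\min_x L_H(x,c),\qquad m=\min_{x,z}L_H(x,z).
\]
Choose $u$ with $L_H(u,c)=\ell$, and put $t_0=\ecc_H(u)$. There is a walk $P$ of length $\sigma\ge0$ from $u$ to a vertex $j$ such that, with $D=d(j,c)$:
\begin{enumerate}
\item[(a)] if $\sigma>0$, then $P$ extends to a spanning walk of length $\ell$ that ends at $c$, and also to a spanning walk of length $m$ that visits $c$ at or after the end of $P$;
\item[(b)] $2D\le m+1$;
\item[(c)] $2t_0+2D+\ell\le3m+2\sigma+3$.
\end{enumerate}
\end{lem}

Both lemmas are proved in the Appendix. Algorithm \ref{alg} uses them to define the route of a token that carries the decisions. It is written as a function of the whole graph, and we then show that the agents can follow it using only their views. Ties are broken by names. In choosing $u$, $P$ and the \emph{opening} $Q$, only $H$, $c$ and $y$ are used.

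\begin{algorithm}
\caption{Schedule for a Known Number of Agents}\label{alg}
\begin{algorithmic}
\State take $X,c$ from Lemma \ref{lem:split}; set $H\gets G[X]$, $y\gets n-|X|$
\State take $\ell,u,t_0,P,\sigma,j,D$ from Lemma \ref{lem:hedge}
\If{$y>\ell+2\sigma-2D$}
\State $Q\gets$ a shortest spanning walk of $H$ from $u$ to $c$
\ElsIf{$\sigma>0$}
\State $Q\gets P$
\Else
\State $Q\gets$ none
\EndIf
\If{$Q\ne$ none}
\State start at time $t_0$ and follow $Q$ to its last vertex $w$
\State wait at $w$ until the time is at least $\ecc_G(w)$
\State follow a shortest walk through all unvisited agents
\Else
\State among shortest spanning walks of $G$, take one whose first vertex $w$ minimizes $\ecc_G(w)$
\State follow it, starting at time $\ecc_G(w)$
\EndIf
\State \Return the time $\tau_G(v)$ of the first visit to each $v$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:known}(a)]
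The times $\tau_G$ satisfy \eqref{eq:valid}, because the token crosses at most one link per step.

Suppose that $v$ has the same view at time $\tau_G(v)$ in $G$ and in another graph $G'$ with $n$ agents. We claim that $\tau_{G'}(v)=\tau_G(v)$. If $v$ is first visited after $i$ steps of $Q$, then $\tau_G(v)=t_0+i$, and all of $X$ is within that distance of $v$. By Lemma \ref{lem:split}(c), $G'$ has the same $H,c,y$, and hence the same $t_0$ and $Q$. Otherwise $\tau_G(v)\ge\ecc_G(w)+d(w,v)\ge\ecc_G(v)$, so $G'=G$. This proves the claim.

The protocol is now as follows. Agent $v$ decides at time $t$ if some graph $G$ with $n$ agents is consistent with its view and has $\tau_G(v)=t$. By the claim, this produces exactly the times of Algorithm \ref{alg}.

It remains to bound $C=C(G)$. Put $T=\Tm(G)$ and $\Delta=(T+3)/2$, so the goal is $C\le T+\Delta$. Let $F=G[Y\cup\{c\}]$, $h=\ecc_F(c)$, and
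\begin{align*}
\delta&=L_H(c,c), & \delta_F&=L_F(c,c),\\
\ell_F&=\min_z L_F(c,z), & m_F&=\min_{x,z}L_F(x,z).
\end{align*}
Since $H$ and $F$ share only $c$, a shortest spanning walk has one end in each, both ends in $F$, or both ends in $H$. So one of the following cases holds:
\begin{center}
(I) $T=\ell+\ell_F$, \ (II) $T=\delta+m_F$, \ (III) $T=m+\delta_F$.
\end{center}
We use the elementary bounds
\begin{gather*}
h\le y\le m_F\le\ell_F\le\delta_F,\qquad \ell\le\delta,\\
2h\le\delta_F,\qquad 2\operatorname{diam}(H)\le\delta,\\
\ell_F\le2y-h,\qquad \ell_F\le\tfrac32m_F.
\end{gather*}
For $\ell_F\le2y-h$, follow a path of length $h$ from $c$ and add the other $y-h$ vertices by detours of two steps each. For the last bound, go from $c$ to the nearer end of a spanning walk of length $m_F$ and follow that walk.

Lemma \ref{lem:split}(b) gives $t_0\le\Delta$, and also $t_0+\ell+\ell_F\le\frac12\delta+\delta+\frac32m_F$. Hence
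\begin{equation}\label{eq:easy}
t_0+\ell+\ell_F\le T+\Delta\quad\text{in cases I and II.}
\end{equation}

\emph{First branch: $y>\ell+2\sigma-2D$.} Since $\ell\ge|X|-1\ge y$, the token finishes $Q$ no earlier than time $\ecc_G(c)$ and does not wait. Thus $C\le t_0+\ell+\ell_F$, and \eqref{eq:easy} settles cases I and II. In case III, Lemma \ref{lem:hedge}(c) gives
\[
2(t_0+\ell)\le3m+3+(\ell+2\sigma-2D)<3m+3+\delta_F .
\]
Therefore $C\le\frac32(m+\delta_F)+\frac32=T+\Delta$.

In the other two branches $D-\sigma\le(\ell-y)/2$. Together with $h\le y\le\ell_F$, this gives
\begin{equation}\label{eq:wait}
D-\sigma+h\le T/2\quad\text{in case I.}
\end{equation}

\emph{Second branch: $Q=P$.} Put $t_1=\max\{t_0,\,D-\sigma+h\}$. Then $\ecc_G(j)\le t_1+\sigma$, so the token can leave $j$ by that time. By Lemma \ref{lem:hedge}(a),
\[
C\le t_1+\min\{\ell+\ell_F,\ m+\delta_F\}.
\]
In cases I and III it suffices to show $t_1\le\Delta$. In case I this follows from \eqref{eq:wait}. In case III it follows from $D+h\le(m+1+\delta_F)/2$, by Lemma \ref{lem:hedge}(b). In case II we use \eqref{eq:easy} if $t_1=t_0$, and otherwise
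\[
C\le\tfrac12(\ell-y)+h+\ell+(2y-h)=\tfrac32(\ell+y)\le\tfrac32T.
\]

\emph{Third branch: no opening.} Here $\sigma=0$ and $j=u$. It suffices to find an end $w$ of a shortest spanning walk with $\ecc_G(w)\le\Delta$. For $w\in X$, Lemma \ref{lem:split}(b) leaves only the distances to $Y$ to be checked. In case I, take $w=u$ and use \eqref{eq:wait}. In case III, one end $w\in X$ is within $m/2$ of $c$, hence within $m/2+h\le T/2$ of all of $Y$. In case II, one end $w$ in $F$ is within $m_F/2$ of $c$. It is then within $(m_F+\delta)/2=T/2$ of all of $X$, and within $y\le(n-1)/2\le T/2$ of all of $Y$.
\end{proof}

\subsection{Directed Communication Graphs}

Now let $G$ be directed and strongly connected. Messages follow the arcs, $d$ is the directed distance, and each agent initially knows its in-neighbors and out-neighbors. Here it is optimal, up to lower-order terms in the factor, to learn the whole graph first.

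\begin{thm}\label{thm:directed}
There is a deterministic protocol, using neither $n$ nor a seed, that is valid with $C(G)\le2\Tm(G)$ on all strongly connected directed graphs. Conversely, for infinitely many $n$, every randomized protocol that is valid on all seeded strongly connected directed graphs with $n$ agents satisfies
\[
\mathbb E\,C(G)\ge2n-7n^{3/4}
\]
on some such graph with $\Tm(G)=n-1$.
\end{thm}

The proof is in the Appendix.

\section{Submodular Maximization}\label{sec:sub}

Suppose that actions are subsets of a ground set, that the empty action is always available, and that a joint action has value $f(\bigcup_v a_v)$ for a normalized monotone submodular function $f$. Every valid protocol guarantees $1/2$ of the optimum \cite{fnw}.

One could try to save time by dropping \eqref{eq:valid}. Define a \emph{relaxed schedule} as a deterministic protocol in which all agents decide, each responding greedily to the decisions that can have reached it. As before, decision times depend on views, not on $f$ or the action sets. Unless the guarantee falls to $1/3$, this lowers our undirected lower bounds by at most four steps.

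\begin{prop}\label{prop:third}
Let $\rho>1/3$. A relaxed schedule that guarantees a fraction $\rho$ of the optimum on all seeded lines with $n\in\{N,N+1\}$ agents, $N\ge4$, has $C\ge2\Tm-5$ on one of them. If it guarantees $\rho$ on all seeded lines with $n$ agents, for an odd $n\ge5$, it has $C\ge\frac32\Tm-3$ on one of them.
\end{prop}

The proof, in the Appendix, uses a three-agent instance of a construction of Grimsman et al.\ \cite{gahm}. On lines the threshold $1/3$ is sharp. Let each agent decide at the time equal to its distance from the nearer end, so that $C\le\Tm/2$. The agents form two chains, whose chosen actions have unions $S_1$ and $S_2$. The usual greedy argument bounds the optimum by $f(S_1\cup S_2)+f(S_1)+f(S_2)\le3f(S_1\cup S_2)$.

\subsection{Comparison with Other Distributed Algorithms}

The methods in \cite{gahm,gs,xgt} let agents act on partial information, and their performance guarantees depend on what is missing. Algorithm \ref{alg} keeps the guarantee $1/2$ on every connected undirected network, as does the search in \cite{kgm}.

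That search remains much cheaper in resources other than time. Algorithm \ref{alg} floods the topology, needs a simultaneous start, and computes shortest spanning walks, which is NP-hard. It therefore identifies the best possible completion time without being a practical replacement. The lower bounds remain true under any restriction on messages or computation, and also when only the seed is active at time $0$.

\section{Conclusion}\label{sec:conc}

In the synchronous model with unrestricted messages and computation, finding the execution order deterministically costs a factor of exactly $3/2$ on undirected networks of known size. It costs a factor of exactly $2$ if the size is uncertain by one or the links are directed. For randomized protocols on undirected networks of unknown size, our results only place the factor between $3/2$ and $2$. We also leave open whether $3/2$ can be reached with polynomial computation.

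\appendix

\subsection{Undirected Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
Suppose that $C\le2n-4$ on all the lines in question. Call an end \emph{early} if it decides by time $N-2$. The two ends decide at least $n-1\ge N-1$ steps apart, so at most one is early. The first of them decides by time $(2n-4)-(n-1)\le N-2$, so exactly one is early.

Take distinct agents $x_1,\dots,x_{N+1}$, with the seed among $x_2,\dots,x_N$, and consider the lines
\[
(x_1,\dots,x_N),\quad(x_1,\dots,x_{N+1}),\quad(x_2,\dots,x_{N+1}).
\]
Up to time $N-2$, agent $x_1$ sees only the initial knowledge of $x_1,\dots,x_{N-1}$, so it cannot distinguish the first two lines. Likewise $x_{N+1}$ cannot distinguish the last two. Hence the early end is on the same side in all three. In other words, sliding a window of $N$ agents by one position preserves the early side, as long as the window contains the seed.

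Fix a seed $s$ and three disjoint sequences $\alpha_1,\alpha_2,\alpha_3$, each of $N-1$ further names. Let $\phi_i=1$ if $s$ is the early end of the line $(s,\alpha_i)$, and $\phi_i=0$ otherwise. For $i\ne i'$, slide the window along the sequence consisting of $\alpha_i$ reversed, then $s$, then $\alpha_{i'}$. The left end of the first window is early exactly when $\phi_i=0$. The left end of the last window is early exactly when $\phi_{i'}=1$. Thus the three bits $\phi_1,\phi_2,\phi_3$ are pairwise different, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}(b)]
Let $n=2k+1$. Fix a seed and $M$ disjoint sequences of $k$ further names, called legs. Any two legs form a line with the seed in the middle. Up to time $k-1$, the view of the tip of a leg does not depend on the other leg.

Fix a valid deterministic protocol, and call a leg early if its tip decides by time $k-1$. Two early legs would form a line violating \eqref{eq:valid}, so at most one leg is early. A uniformly random pair of legs therefore contains no early leg with probability at least $1-2/M$. In that event $C\ge k+2k=\frac32\Tm$. Averaging over the protocol's coins, some pair has $\mathbb E\,C\ge3k(1-2/M)$. Take $M\ge\max\{3,6k/\varepsilon\}$.
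\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:third}]
For distinct agents, write $u\prec v$ if $\tau(u)+d(u,v)\le\tau(v)$. This is a strict partial order. Suppose $u$ and $v$ are incomparable. We claim that every other agent $w$ precedes one of them.

If not, take an additive objective on three elements $e_0,e_1,e_2$ with weights $1+\eta,1,1$. Let $u$ choose between $e_0$ and $e_1$, let $v$ choose between $e_0$ and $e_2$, and offer $w$ only $e_0$. All others have only the empty action. Both $u$ and $v$ choose $e_0$, so the ratio is $(1+\eta)/(3+\eta)$. This is below $\rho$ for small $\eta>0$, which proves the claim.

By the claim, an incomparable pair is exactly the set of maximal elements. So there is at most one such pair. Deleting one member leaves a chain of $n-1$ agents, so one member of the pair decides at time $n-2$ or later.

Call a side of a line early if one of its two outermost agents decides by a cutoff time $t<n-3$. These two agents are at distance at least $n-3$ from the two on the other side. Two early sides would thus give an incomparable pair that has decided by time $t$, which is impossible. If neither side is early, then $C\ge(t+1)+(n-3)$, since one of the four pairs across the line is comparable.

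For $n\in\{N,N+1\}$, take $t=N-4$. If $C<2n-7$ on all the lines, exactly one side of each is early. Adding an agent at the far end of a line with $N$ agents does not change whether a side is early. The sliding argument for Theorem \ref{thm:unknown} then gives a contradiction. So some line has $C\ge2n-7=2\Tm-5$.

For $n=2k+1$, take $t=k-2$ and three legs as in the preceding proof. Whether a side is early depends only on its leg. Two of the legs are not early, and their line has $C\ge3k-3$.
\end{proof}

\subsection{The Two Structural Lemmas}

A \emph{block} is a maximal connected subgraph without a cut vertex. We use the following standard facts \cite{diestel}. The incidence graph of the vertices and blocks of a connected graph is a tree. Any two vertices of a block $B$ lie on a cycle in $B$, where a single edge counts as a cycle of length two, so their distance is at most $|B|/2$. By the fan form of Menger's theorem, for any vertices $j$ and $z\ne c$ of a block, the block contains a path from $z$ to $c$ that visits $j$.

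Two observations about walks are also needed. First, a walk that misses $p$ vertices of a connected graph becomes spanning after $p$ detours of two steps each.

Second, suppose $H$ is the union of connected graphs $H_1,H_2$ that share one vertex $v$. Then
\begin{equation}\label{eq:glue}
L_H(x,z)=L_{H_1}(x_1,z_1)+L_{H_2}(x_2,z_2),
\end{equation}
where $x_i=x$ if $x\in H_i$ and $x_i=v$ otherwise, and likewise for $z_i$. Indeed, the steps of a spanning walk that lie in $H_i$ form a spanning walk of $H_i$ from $x_i$ to $z_i$. Conversely, two such walks can be joined at $v$.

The \emph{gate} of a vertex in a block is the vertex of that block nearest to it. By \eqref{eq:glue} and induction, $L_H(x,z)$ is the sum over all blocks $B$ of $L_B$ evaluated at the gates of $x$ and $z$. The same holds for distances.

\begin{proof}[Proof of Lemma \ref{lem:split}]
\emph{The center.} We adapt the centroid of a tree. If $B$ is a single vertex or a block, call the components of $G-B$ its \emph{branches}. Each branch is attached to exactly one vertex of $B$. Call $B$ \emph{balanced} if every branch has fewer than $n/2$ vertices.

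The complement of a branch of a balanced $B$ is connected and has more than $n/2$ vertices. So no vertex or block inside that branch is balanced. In particular, at most one vertex is balanced. If there is one, it is the \emph{center}.

Otherwise, for each $v$, exactly one component of $G-v$ has at least $n/2$ vertices. Let $v$ point to the block that contains $v$ and meets this component. A block is balanced exactly when all its vertices point to it. With $\beta$ blocks, the incidence tree has $n+\beta-1$ edges, of which only $\beta-1$ are not pointers. Hence some block is balanced. Any other balanced block would be disjoint from it and so would lie in one of its branches, which is impossible. The unique balanced block is the center.

\emph{The rule.} Let $B$ be the center. Layer $i$ of a branch consists of its vertices at distance $i$ from $B$, and layer $0$ is its attachment vertex. The depth of a branch is the index of its last layer. Let $A_1,A_2,A_3$ be the three deepest branches, adding empty branches of depth $0$ if necessary. Let $A_3$ be the shallowest of these, with depth $b$.

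For $i=1,2$, let $r_i$ be the least index greater than $b$ at which the layer of $A_i$ is a single vertex. Call this vertex the \emph{root}, and the union of the deeper layers the \emph{tail}. If there is no such index, let $r_i$ be the depth of $A_i$ and let the tail be empty. A branch of depth $b$ has an empty tail, so ties in the choice of the $A_i$ do not affect the nonempty tails.

Let $Y$ be the larger tail and $c$ its root, breaking a tie by the names of the roots. If both tails are empty, let $Y=\emptyset$ and let $c$ be the agent with the least name. Property (a) follows from the construction.

\emph{Property (b).} Label the branches so that $Y$ is the tail of $A_1$, and let $y_1\ge y_2$ be the sizes of the tails. Let $k_i$ count the vertices of $A_i$ beyond layer $b$. Every layer strictly between $b$ and $r_i$ has at least two vertices, so
\[
k_i\ge2(r_i-b)-1+y_i\qquad(i=1,2).
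\]
A spanning walk has at least $|B|-1$ steps inside $B$, and at least $|A_i|\ge b+k_i$ steps that meet $A_i$. One of $A_1,A_2,A_3$ contains neither end of the walk. In that branch the walk crosses each of the first $b$ gaps between layers at least twice, and it enters each deeper vertex by a further step. This gives at least $2b+k_i$ steps there. Therefore
\begin{align*}
\Tm&\ge|B|-1+4b+k_1+k_2\\
&\ge|B|-3+2r_1+2r_2+2y_2 .
\end{align*}
The distance from a vertex of $X$ to $B$ is at most $r_1$ in $A_1$, at most $r_2+y_2$ in $A_2$, and at most $b\le\min\{r_1,r_2\}$ elsewhere. So two vertices of $X$ that are not in a common branch are within distance
\[
|B|/2+r_1+r_2+y_2\le(\Tm+3)/2 .
\]
Two vertices in a common branch are at distance less than $n/2-1<\Tm/2$.

\emph{Property (c).} Let $G'$ be the other graph. If $Y=\emptyset$, then $G'=G$. Otherwise $G'$ arises by replacing $Y$ with a set $Y'$ of the same size, attached to $X$ only at $c$.

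Since $c\notin B$, this preserves the sizes of the components of $G-B$, and of $G-v$ for each $v\in B$. If $B$ is a block, it remains a block, because no cycle passes from $X\setminus\{c\}$ into $Y'$. So $B$ is still balanced, and if it is a block, there is still no balanced vertex. Hence $B$ is the center of $G'$.

Only the layers of $A_1$ beyond $r_1$ have changed, and $A_1$ has depth greater than $b$ in both graphs. Thus $b$, the roots and the sizes of the tails are unchanged. The rule selects $Y'$ and $c$.
\end{proof}

Lemma \ref{lem:hedge} rests on the following inequalities.

\begin{lem}\label{lem:fan}
Let $j,c,z,e,e'$ be vertices of a connected graph $H$. Call a block \emph{exceptional} if the gates of $j$ and $c$ in it differ and the gates of $e$ and $e'$ in it differ. If at most one block is exceptional, then
\begin{align}
2d(j,c)&\le L_H(e,e')+1,\label{eq:fan1}\\
2d(j,z)+2d(j,c)+L_H(z,c)&\le3L_H(e,e')+3.\label{eq:fan2}
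\end{align}
\end{lem}

\begin{proof}
All terms are sums over blocks. It suffices to prove the inequalities in each block $B$, using the additive constants only if $B$ is exceptional. Replace the five vertices by their gates in $B$. Put $\nu=|B|-1$ and $\omega=L_B(e,e')\ge\nu$. If $e=e'$, then $B$ has a closed spanning walk of length $\omega$. In that case $L_B(c,c)=\omega$ and all distances in $B$ are at most $\omega/2$.

If $B$ is not exceptional, then $j=c$ or $e=e'$, and so $2d(j,c)\le\omega$. In any case $2d(j,c)\le\nu+1\le\omega+1$. This proves \eqref{eq:fan1}.

Let $S$ be the left side of \eqref{eq:fan2} for $B$. There are four cases.
\begin{itemize}
\item If $z\ne c$, take a path from $z$ to $c$ that visits $j$. Its length $\kappa$ satisfies $d(j,z)+d(j,c)\le\kappa\le\nu$. Detours give $L_B(z,c)\le2\nu-\kappa$. So $S\le2\nu+\kappa\le3\omega$.
\item If $z=c=j$, then $S\le2\nu\le3\omega$.
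\item If $z=c\ne j$ and $e=e'$, then $S=4d(j,c)+\omega\le3\omega$.
\item If $z=c\ne j$ and $e\ne e'$, then $B$ is exceptional. Take a cycle through $j$ and $c$. Its length $\kappa$ satisfies $2d(j,c)\le\kappa\le\nu+1$. Detours give $L_B(c,c)\le2(\nu+1)-\kappa$. So $S\le2(\nu+1)+\kappa\le3\omega+3$.
\end{itemize}
Summing over the blocks proves \eqref{eq:fan2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hedge}]
Choose $e,e'$ with $L_H(e,e')=m$. Let $B_1,\dots,B_k$ be the blocks whose edges are used by a path from $u$ to $c$, in order. The path crosses $B_i$ from $v_{i-1}$ to $v_i$, where $v_0=u$ and $v_k=c$. These are exactly the blocks in which $u$ and $c$ have different gates.

For $1\le i\le k$, let $J_i$ be the component of $H-v_i$ that contains $u$. The sets $J_i$ increase with $i$, and none contains $c$. A vertex outside $J_i$ has gate $v_i$ in $B_i$. For $i\ge2$, a vertex in $J_{i-1}$ has gate $v_{i-1}$ in $B_i$.

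\emph{Suppose that no $J_i$ contains exactly one of $e,e'$.} Take $\sigma=0$ and $j=u$. The gates of $e$ and $e'$ in $B_i$ can differ only for the first $i$ such that $J_i$ contains both. So Lemma \ref{lem:fan} applies, with $z$ a vertex farthest from $u$. Since $\ell\le L_H(z,c)$, it gives (b) and (c).

\emph{Otherwise, let $i$ be the last index for which $J_i$ contains exactly one of them,} say $e$. Put $j=v_i$, $H_1=H[J_i\cup\{j\}]$ and $H_2=H-J_i$. Both $c$ and $e'$ lie in $H_2$. By \eqref{eq:glue},
\begin{align*}
\ell&=L_{H_1}(u,j)+L_{H_2}(j,c),\\
m&=L_{H_1}(e,j)+L_{H_2}(j,e').
\end{align*}
The minimality of $\ell$ gives $L_{H_1}(u,j)\le L_{H_1}(e,j)$, and the minimality of $m$ gives the reverse inequality. Let $\sigma>0$ be the common value, and let $P$ be a spanning walk of $H_1$ from $u$ to $j$ of this length. Continuing with a shortest spanning walk of $H_2$ from $j$ to $c$, or from $j$ to $e'$, proves (a).

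Let $z$ be a vertex of $H_2$ farthest from $j$. If $i<k$, then $J_{i+1}$ contains $j$, and it contains $e'$ by the choice of $i$. So $j$ and $e'$ have the same gate in each of $B_{i+2},\dots,B_k$. Lemma \ref{lem:fan} therefore applies to $H_2$, with the pair $(j,e')$ in place of $(e,e')$. As $L_{H_2}(j,e')=m-\sigma$, inequality \eqref{eq:fan1} gives (b).

Finally, $t_0\le\sigma+d(j,z)$. Traversing $P$ in both directions shows that $\ell\le L_H(z,c)\le2\sigma+L_{H_2}(z,c)$. Hence \eqref{eq:fan2} yields
\[
2t_0+2D+\ell\le4\sigma+3(m-\sigma)+3=3m+\sigma+3,
\]
which implies (c).
\end{proof}

\subsection{Directed Graphs}

\begin{proof}[Proof of Theorem \ref{thm:directed}]
An agent knows that it has seen the whole graph once it has the neighborhood of every name appearing in its view. Choose a shortest spanning walk, breaking ties by names, and start it at its first vertex $w$ at time $\ecc_G(w)\le n-1\le\Tm$. Every agent knows the whole graph when its turn comes, so this defines a valid protocol with $C\le2\Tm$.

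For the lower bound, let $K\ge2$, $g=K^2$, $\lambda=K^3$ and $\Lambda=K^4$. Arrange $K$ gadgets in a ring. Gadget $i$ consists of the $g$ paths
\[
v_i\to p_{i,a}\to q_{i,a}\to w_i\qquad(a\in\mathbb Z_g),
\]
and a path of $\lambda-3$ arcs leads from $w_i$ to $v_{i+1}$, with indices modulo $K$. The seed is $v_1$, and $n=K^4+2K^3-2K$.

A gadget with no further arcs is \emph{blank}. A gadget of \emph{type} $\theta\in\mathbb Z_g$ also has the arcs $q_{i,a-1}\to p_{i,a}$ for all $a\ne\theta$. Call $p_{i,\theta}$ its \emph{entrance}. If every gadget has a type, the graph has a Hamiltonian cycle, so $\Tm=n-1$. In all cases it is strongly connected and $d(v_i,v_{i+1})=\lambda$.

Fix a valid deterministic protocol and the types of all gadgets other than $i$. Changing gadget $i$ from blank to type $\theta$ alters only the neighborhoods of agents $p_{i,a}$ and $q_{i,a}$ other than $p_{i,\theta}$. A message from one of these to $p_{i,\theta}$ must go around the ring, which takes at least $\Lambda-1$ steps. So up to time $\Lambda-2$, agent $p_{i,\theta}$ has the same view in both graphs.

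In the blank gadget, the agents $p_{i,a}$ are at distance $\Lambda$ from each other. By \eqref{eq:valid}, at most one of them decides by time $\Lambda-2$. Hence there is at most one type for which the entrance of gadget $i$ decides by that time.

Now draw the types independently and uniformly. By a union bound, with probability at least $1-K/g$ no entrance decides before time $\Lambda-1$. The $K$ entrances are at distance at least $\lambda$ from each other, so in this event $C\ge\Lambda-1+(K-1)\lambda$. Averaging over the protocol's coins, some choice of types has
\begin{align*}
\mathbb E\,C&\ge(1-1/K)(2K^4-K^3-1)\\
&\ge2K^4-3K^3\ \ge\ 2n-7n^{3/4}.\qedhere
\end{align*}
\end{proof}

\end{document}
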